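\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rz}{\mathbb{R}^{n_\textup{z}}}
\newcommand{\Ry}{\mathbb{R}^{n_\textup{y}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Hs}{H^{\textup{s}}}
\newcommand{\Vs}{V^{\textup{s}}}
\newcommand{\bVs}{\bar V^{\textup{s}}}
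\newcommand{\BRSs}{\textup{BRS}^{\textup{s}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf The Price of Not Measuring the Fast State in Hamilton-Jacobi
Reachability of Two-Timescale Systems with Contracting Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating the fast state of a two-timescale system makes Hamilton-Jacobi
reachability (HJR) tractable, but it leads to controllers that measure only the
slow state. We determine what this restriction costs in finite-horizon games
with Lipschitz dynamics and a contracting fast subsystem. When the worst-case
error in reading the slow state is small, yet large compared with the timescale
ratio $\ep$, the best guaranteed payoff converges to the solution of a reduced
Hamilton-Jacobi equation. Consider all games built on a given fast subsystem,
with its inputs assigned to either player. The largest gap between this
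Hamiltonian and the full-information one is, within a factor of two, the largest
gain of entrainment of the subsystem, that is, the amount by which periodic
forcing can shift its mean output. For subsystems affine in their state, the gap
vanishes in every game exactly when the factorization assumed by Hirsch and
Herbert holds on the reachable subspace. When the factorization holds everywhere
and the readings are exact, an observer-based controller loses at most
$O(\ep^{1/2})$, or $O(\ep^{2/3})$ if control and disturbance enter the reduced
model additively. Neither exponent can be improved. In contrast, the gradient
feedback of the reduced model can miss the target for arbitrarily small $\ep$ if
it is sampled too quickly.
\end{abstract}

\section{INTRODUCTION}

Hamilton-Jacobi reachability (HJR) computes the backward reachable set (BRS),
from which a controller can force a system into a target against every
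disturbance \cite{survey}. Its cost grows exponentially with the number of
states, so it is valuable to be able to remove the states that evolve quickly.

Hirsch and Herbert \cite{HH} did this for singularly perturbed (SP) systems of
the form
\begin{equation}\label{eq:HH}
\begin{aligned}
\dot\bz&=f(\bz,\bu,\bd)+M(\bz)A(\bz,\bu,\bd)\by,\\
\ep\dot\by&=g(\bz,\bu,\bd)+A(\bz,\bu,\bd)\by,
\end{aligned}
\end{equation}
whose value function converges to that of $\dot\bz=f-Mg$. They then steered a
23-state metabolic model with the gradient feedback of the reduced value
function, which does not use $\by$, and asked when such a procedure can be
guaranteed to be nearly optimal.

This is a question about information. The value of the SP game presumes a
controller that knows the fast state, whereas the short-lived intermediates in a
cell are seldom measured. Convergence of the value does not show that the
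computed BRS can be attained with the available sensors. In this work, we find
what can be attained from the slow state alone, and which property of the fast
subsystem governs the loss.

\subsection{Background and prior work}

Gardner and Cruz \cite{GC} found that setting $\ep=0$ in a linear-quadratic game
can give the wrong limit, and Khalil and Kokotovi\'c \cite{KK} related this to
the feedback information of the players. For linear systems, output feedback
designed on a reduced model was studied in \cite{Khalil}, and SP $H^\infty$
control with imperfect measurements in \cite{PB}.

For nonlinear games with full information, Gaitsgory \cite{Gaitsgory} showed
that the limit is governed by the long-run value of a fast game; see also
\cite{AB}. More recently, sufficient conditions were given in \cite{DCN} for
lifting a reduced-order safety certificate, with a margin, to the full system.
These works do not identify the best that a slow-state controller can guarantee
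in a nonlinear game.

Our answer involves a quantity from a different literature. The \emph{gain of
entrainment} compares the mean output of a system under periodic forcing with
its output under the averaged input \cite{AMS,KKGM}. We are not aware of an
earlier link between it and the value of information in a differential game.

Several of our tools are classical. The convergence proof balances errors as in
quantitative homogenization \cite{CDI}. The passage from periodic averages to a
potential is an argument of Liv\v{s}ic type \cite{Livsic}. Our observer is a
guide in the sense of Krasovskii and Subbotin \cite{KS}, and the square-root
upper bound is their extremal-shift estimate. The improved bound uses a
projection inequality familiar from the approximation of convex bodies
\cite{Dudley}, and one lower bound adapts the balancing game of
\cite{Spencer,KohnSerfaty}. The failure of gradient feedback is akin to the
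sensitivity of discontinuous feedback to measurement noise \cite{SMTT}, although
our example has no such noise.

\subsection{Contributions}

We make four contributions, all for terminal targets, bounded Lipschitz dynamics
and a contracting fast subsystem. First, we derive the reduced Hamilton-Jacobi
equation for controllers that read the slow state with error $\delta$, where
$\ep\ll\delta\ll1$ (Lemma~\ref{lem:main} and Theorem~\ref{thm:brs}). Second, we
show that the worst-case loss in the Hamiltonian equals the gain of entrainment
over a natural family of games, and is at most twice the largest gain over all
games (Theorem~\ref{thm:price}). This is our main result. Third, we characterize
the fast subsystems that can be left unmeasured in every game. In the affine
case, they are those of the form \eqref{eq:HH} on the reachable subspace
(Theorem~\ref{thm:rigid}). Finally, for systems of the form \eqref{eq:HH} we
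construct a slow-state controller whose error has the optimal worst-case order
in $\ep$ (Theorem~\ref{thm:rates}), and we show that the unmodified gradient
feedback can fail (Section~\ref{sec:fail}).

\section{SYSTEM DESCRIPTION}

\subsection{Singularly perturbed system}

We separate the fast subsystem from the game in which it is used. A \emph{fast
module} consists of a compact input set $\W$, a compact convex set
$\Y\subset\Ry$, a vector field $G:\Rz\times\Y\times\W\to\Ry$, and an output
$F:\Rz\times\Y\times\W\to\Rz$. A \emph{game built on the module} consists of
compact sets $\U$ and $\D$, a continuous \emph{wiring}
$\omega:\U\times\D\to\W$, a drift $f:\Rz\times\U\times\D\to\Rz$, and a bounded
Lipschitz payoff $\ell:\Rz\to\R$. All sets are non-empty subsets of Euclidean
spaces. The target is $\mathcal S=\{\ell<0\}$, and the dynamics are
\begin{align}
\dot\bz&=f(\bz,\bu,\bd)+F(\bz,\by,\bw),\label{eq:slow}\\
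\ep\dot\by&=G(\bz,\by,\bw),\qquad \bw=\omega(\bu,\bd),\label{eq:fast}
\end{align}
with measurable inputs. The following assumptions hold throughout.

\begin{assumption}[Regularity]
The maps $f$, $F$ and $G$ are bounded, continuous, and Lipschitz in $(z,y)$
uniformly in the inputs.
\end{assumption}

\begin{assumption}[Contraction]\label{as:contr}
For each $z$ and $w$, the set $\Y$ is forward invariant under $G(z,\cdot,w)$.
There is a $\kappa>0$ such that, for all arguments,
\[
(y-y')^\top[G(z,y,w)-G(z,y',w)]\le-\kappa\|y-y'\|^2.
\]
\end{assumption}

Since $\Y$ is convex, it remains invariant when $z$ and $w$ vary in time, and
when $G$ is averaged over $w$. We do not assume Isaacs' condition.

System \eqref{eq:HH} is the case $\W=\U\times\D$, $G=g+Ay$, $F=MAy$. On bounded
sets of slow states, the hypotheses of \cite{HH} imply ours, with $\Y$ a large
ball in coordinates where their Lyapunov matrix is the identity.

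We fix a horizon $T$ and a bound $C_0\ge1$ for $\|f+F\|$. The letter $C$ denotes
constants that depend only on the module, the game and $T$.

\subsection{Full-information and slow-state value functions}

For an initial time $t\in[-T,0)$ and state $(z,y)\in\Rz\times\Y$, the
full-information value is, as in \cite{HH},
\[
V_\ep(t,z,y)=\sup_\gamma\inf_{\bu}\ell(\bz(0)),\qquad\bd=\gamma[\bu].
\]
Here $\gamma$ ranges over non-anticipative strategies: controls that agree a.e.\
up to some time receive responses that agree a.e.\ up to that time.

\begin{definition}
A \emph{slow-state controller} consists of sampling times $t=t_0<\dots<t_N=0$
and, for each $k<N$, a rule that assigns a control signal on $[t_k,t_{k+1})$ to
the readings $\zeta_0,\dots,\zeta_k\in\Rz$. The readings have \emph{resolution}
$\delta\ge0$ if $\|\zeta_k-\bz(t_k)\|\le\delta$ for all $k$.
\end{definition}

The sampling may be arbitrarily fast and the memory is unlimited. The controller
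may also be designed with knowledge of $\ep$ and the initial state. We set
\[
\Vs_{\ep,\delta}(t,z,y)=\inf_{\text{controllers}}\
\sup_{\bd,\,(\zeta_k)}\ell(\bz(0)),
\]
where the readings have resolution $\delta$. A controller can be played against
any $\gamma$, one sampling interval at a time, so $V_\ep\le\Vs_{\ep,\delta}$.

Let $\BRSs_{\ep,\delta}(t)$ be the set of states from which some slow-state
controller guarantees $\bz(0)\in\mathcal S$. Then
\begin{equation}\label{eq:level}
\{\Vs_{\ep,\delta}(t,\cdot)<0\}\subseteq\BRSs_{\ep,\delta}(t)
\subseteq\{\Vs_{\ep,\delta}(t,\cdot)\le0\}.
\end{equation}

\subsection{Reduced models}

Freezing $z$ and rescaling time gives the boundary-layer model
\begin{equation}\label{eq:blm}
\dot\by=G(z,\by,\bw),\qquad\by(0)=y.
\end{equation}
Suppose two solutions $\by,\by'$ have the same input, and that their slow
arguments, which may vary in time, differ by at most $r$.
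Assumption~\ref{as:contr} gives
$\|\by(s)-\by'(s)\|\le e^{-\kappa s}\|y-y'\|+Cr$, and hence
\begin{equation}\label{eq:forget}
\int_0^S\|\by-\by'\|\dee s\le C(\|y-y'\|+rS).
\end{equation}
For $\lm\in\Rz$ and $\bw=\omega(\bu,\bd)$, let
\[
J_S^{z,\lm,y}(\bu,\bd)=\int_0^S\lm^\top[f(z,\bu,\bd)+F(z,\by,\bw)]\dee s,
\]
and define two Hamiltonians by
\begin{align}
H(z,\lm)&=\lim_{S\to\infty}\frac1S\sup_\gamma\inf_{\bu}
J_S^{z,\lm,y}(\bu,\gamma[\bu]),\label{eq:H}\\
\Hs(z,\lm)&=\lim_{S\to\infty}\frac1S\inf_{\bu}\sup_{\bd}
J_S^{z,\lm,y}(\bu,\bd).\label{eq:Hs}
\end{align}
In \eqref{eq:Hs}, the whole control signal is announced in advance. Both limits
exist and are independent of $y$ (Lemma~\ref{lem:finite}). We denote by $\bar V$
and $\bVs$ the viscosity solutions of
\begin{equation}\label{eq:HJ}
\partial_tv+\hat H(z,\nabla_zv)=0,\qquad v(0,\cdot)=\ell,
\end{equation}
for $\hat H=H$ and $\hat H=\Hs$, respectively.

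\subsection{Gain of entrainment}

For a probability measure $\mu$ on $\W$, the field $\int G(z,\cdot,w)\dee\mu(w)$
is contracting on $\Y$, so it has a unique zero $y^*(z,\mu)\in\Y$. Let
\[
\bar F(z,\mu)=\int F(z,y^*(z,\mu),w)\dee\mu(w).
\]
For the point mass at $w$ we write $y^*(z,w)$ and $\bar F(z,w)$. These are the
usual quasi-steady state and its output.

A periodic input $\bw$ produces a unique solution of \eqref{eq:blm} with the
same period. Let $\av F_{z,\bw}$ be the mean of $F$ along this solution, and let
$\mu_{\bw}$ be the distribution of the values of $\bw$ over one period.

\begin{definition}
The \emph{gain of entrainment} of the module in the direction $\lm$ is
\[
E(z,\lm)=\sup_{\bw\text{ periodic}}
\lm^\top\big[\av F_{z,\bw}-\bar F(z,\mu_{\bw})\big].
\]
\end{definition}

Constant inputs show that $E\ge0$. If $F$ and $G$ are affine in $w$ and $\W$ is
convex, then $\bar F(z,\mu_{\bw})$ is the steady output at the mean input, so
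$E$ is the largest gain in the usual sense. Note that $E$ is a property of the
module alone and involves no game.

\section{RESULTS}

\subsection{Reachability under slow-state feedback}

We start from the following lemma, which is proved in the Appendix. Its first
assertion is the counterpart of the result of \cite{Gaitsgory} under our
assumptions.

\begin{lemma}\label{lem:main}
Uniformly on $[-T,0)\times\Rz\times\Y$, we have $V_\ep\to\bar V$ as $\ep\to0^+$,
and
\[
|\Vs_{\ep,\delta}-\bVs|\le C(\delta^{1/3}+\ep/\delta)
\quad\text{for }0<\ep\le\delta\le1.
\]
\end{lemma}

\begin{theorem}\label{thm:brs}
For each $\eta>0$ there is a $c>0$ such that, if $0<\delta\le c$,
$0<\ep\le c\delta$ and $t\in[-T,0)$, then
\begin{align*}
\{z\mid\bVs(t,z)<-\eta\}\times\Y&\subseteq\BRSs_{\ep,\delta}(t)\\
&\subseteq\{z\mid\bVs(t,z)<\eta\}\times\Y.
\end{align*}
Moreover, for given dynamics \eqref{eq:slow}-\eqref{eq:fast}, we have
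$\bVs=\bar V$ for every payoff $\ell$ if and only if $\Hs=H$.
\end{theorem}
\begin{proof}
The inclusions follow from Lemma~\ref{lem:main} and \eqref{eq:level}. Equal
Hamiltonians give equal solutions. Conversely, fix $z_0$ and $\lm$, and take
$\ell(z)=\lm^\top(z-z_0)$ near $z_0$. Estimate \eqref{eq:block} in the Appendix,
applied to all of $[t,0]$, gives $\bar V(t,z_0)=|t|H(z_0,\lm)+O(t^2)$. The
disturbance in the last step of the proof of Lemma~\ref{lem:main}, used with
this fixed $\lm$ on every block, gives $\bVs(t,z_0)\ge|t|\Hs(z_0,\lm)-O(t^2)$.
Thus $\bVs=\bar V$ forces $\Hs\le H$, and the reverse inequality always holds.
\end{proof}

\subsection{The price of not measuring the fast state}

The gap $\Hs-H$ is the payoff lost per unit time. Call a game
\emph{disturbance-driven} if $\omega$ does not depend on $u$, the set $\U$ is
convex, and $f$ is affine in $u$.

\begin{theorem}\label{thm:price}
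Fix a fast module and $z,\lm\in\Rz$.
\begin{itemize}
\item[(a)] The supremum of $\Hs(z,\lm)-H(z,\lm)$ over the disturbance-driven
games built on the module equals $E(z,\lm)$.
\item[(b)] In every game built on the module,
\[
0\le\Hs(z,\lm)-H(z,\lm)\le E(z,\lm)+E(z,-\lm).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\lm\ne0$. We suppress $z$, and $O(1)$ denotes terms bounded
independently of $S$. Given a probability measure $\mu$ on $\W$ and $\xi>0$, let
$\psi(y)=\frac\alpha2\|y-y^*(\mu)\|^2$. If $\alpha$ is large, then on $\Y$
\begin{equation}\label{eq:psi}
\Big|\int\lm^\top F\dee\mu-\lm^\top\bar F(\mu)\Big|
\le\xi-\nabla\psi^\top\!\int G\dee\mu.
\end{equation}
Indeed, the left side is at most $C\|\lm\|\|y-y^*(\mu)\|$, and the right side is
at least $\xi+\alpha\kappa\|y-y^*(\mu)\|^2$.

\emph{Lower bound in (a).} Choose a periodic input $\bw$, with distribution
$\mu$, such that
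\[
\lm^\top[\av F_{\bw}-\bar F(\mu)]\ge E(\lm)-\xi.
\]
By Lemma~\ref{lem:periodic}, we may assume that it takes finitely many values
$w_1,\dots,w_N$, with weights $\mu_1,\dots,\mu_N$. Take $\psi$ as in
\eqref{eq:psi}, and consider the game with $\D=\{1,\dots,N\}$, $\U=[-R,R]^N$,
$\omega(u,d)=w_d$, and
\[
f(u,d)=\Big(u_d-\sum_j\mu_ju_j\Big)\frac{\lm}{\|\lm\|^2}.
\]
Thus the controller places bets on the current input of the module, at odds that
are fair under $\mu$.

Fix any control signal on $[0,S]$, and let the disturbance produce the input
$\bw(\cdot+\theta)$. At each time, the mean of $f$ over the phase $\theta$ is
zero. For each phase, the integral of $F$ is $S\av F_{\bw}+O(1)$. Some phase
therefore gives $J_S\ge S\lm^\top\av F_{\bw}-O(1)$, so
$\Hs\ge\lm^\top\av F_{\bw}$.

A controller that knows $y$ can instead choose
\[
u_j=-\lm^\top F(y,w_j)-\nabla\psi(y)^\top G(y,w_j),
\]
which lies in $\U$ if $R$ is large. For every $d$, this gives
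\[
\lm^\top(f+F)+\nabla\psi^\top G=\int(\lm^\top F+\nabla\psi^\top G)\dee\mu.
\]
By \eqref{eq:psi} and Lemma~\ref{lem:verify}, $H\le\lm^\top\bar F(\mu)+\xi$.
Hence $\Hs-H\ge E(\lm)-2\xi$.

\emph{Upper bound in (a).} In a disturbance-driven game, we may regard $d$ as
the input of the module, which does not increase $E$. Let $\K$ be the compact
convex set that Lemma~\ref{lem:periodic} assigns to this module. Using constant
controls in \eqref{eq:Hs} gives
\[
\Hs\le\min_{u\in\U}\max_{(\mu,a)\in\K}
\Big[a+\int\lm^\top f(u,d)\dee\mu(d)\Big].
\]
The bracket is continuous and affine in each argument, and both sets are compact
and convex. The minimax theorem \cite{Sion} then yields $(\mu,a)\in\K$ with
\[
\Hs\le a+m\le\lm^\top\bar F(\mu)+E(\lm)+m,
\]
where $m=\min_u\int\lm^\top f\dee\mu$. Take $\psi$ as in \eqref{eq:psi} for this
$\mu$. A maximum over $d$ is at least a $\mu$-average, so for all $y$ and $u$,
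\[
\max_d\big[\lm^\top(f+F)-\nabla\psi^\top G\big]\ge m+\lm^\top\bar F(\mu)-\xi.
\]
By Lemma~\ref{lem:verify}, the right side is a lower bound for $H$. Thus
$\Hs-H\le E(\lm)+\xi$.

\emph{Proof of (b).} Now let $\K$ be the set of Lemma~\ref{lem:periodic} for the
original module, and let $\Theta>E(\lm)+E(-\lm)$. By \eqref{eq:K}, the compact
convex sets $\K$ and $\K+(0,\Theta)$ are disjoint. They are strictly separated
by a functional $(\mu,a)\mapsto\sigma a-\int q\dee\mu$, with $q$ continuous on
$\W$. In other words, the oscillation of this functional on $\K$ is less than
$\sigma\Theta$. This forces $\sigma>0$. After scaling and adding a constant to
$q$,
\[
0\le a-\int q\dee\mu\le\Theta\quad\text{on }\K.
\]
By Lemma~\ref{lem:periodic}, every solution of \eqref{eq:blm} then satisfies
\[
-O(1)\le\int_0^S[\lm^\top F(\by,\bw)-q(\bw)]\dee s\le\Theta S+O(1).
\]
Let $H_q=\min_u\max_d[\lm^\top f(u,d)+q(\omega(u,d))]$. A constant minimizing
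control gives $\Hs\le H_q+\Theta$. The strategy that answers $\bu(s)$ with a
Borel selection of maximizers gives $H\ge H_q$. Hence $\Hs-H\le\Theta$. The
inequality $H\le\Hs$ is part of Lemma~\ref{lem:finite}.
\end{proof}

Neither coefficient in (b) can be lowered, as Sections~\ref{sec:conc}
and~\ref{sec:delay} show.

\begin{corollary}
Let $E^*=\sup\{E(z,\lm)\mid z\in\Rz,\ \|\lm\|=1\}$. The supremum of $\Hs-H$ over
all games built on the module, all $z$ and all unit $\lm$ lies in $[E^*,2E^*]$.
In each game,
\[
0\le\bVs(t,z)-\bar V(t,z)\le2LE^*|t|,
\]
where $L$ is a Lipschitz constant of $\bar V$ in $z$ on $[-T,0]$.
\end{corollary}
\begin{proof}
The first claim is immediate. By (b) and homogeneity in $\lm$, the functions
$\bar V$ and $\bar V+2LE^*|t|$ are a subsolution and a supersolution of
\eqref{eq:HJ} with $\hat H=\Hs$. The comparison principle gives the second
claim.
\end{proof}

\subsection{The modules that need not be measured}

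Fix $w_0\in\W$. Let $\mathcal R_z$ be the set of states that \eqref{eq:blm} can
reach from $y^*(z,w_0)$. We call the span $\mathcal L_z$ of
$\mathcal R_z-\mathcal R_z$ the \emph{reachable subspace}.

\begin{theorem}\label{thm:rigid}
For a fast module, the following are equivalent.
\begin{itemize}
\item[(i)] $\bVs=\bar V$ in every game built on the module.
\item[(ii)] $E(z,\lm)=0$ for all $z$ and $\lm$.
\item[(iii)] For each $z$ there is a bounded $\phi:\mathcal R_z\to\Rz$ such that
every solution of \eqref{eq:blm} starting in $\mathcal R_z$ satisfies, for all
$S\ge0$,
\[
\int_0^S[F(z,\by,\bw)-\bar F(z,\bw)]\dee s=\phi(\by(S))-\phi(\by(0)).
\]
\end{itemize}
In that case $H$ and $\Hs$ both equal the quasi-steady-state Hamiltonian
$\min_u\max_d\lm^\top[f+\bar F(z,\omega(u,d))]$. If $G=g(z,w)+A(z,w)y$ and
$F=b(z,w)+B(z,w)y$, the conditions are also equivalent to the following.
\begin{itemize}
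\item[(iv)] For each $z$ there is a matrix $M(z)$ such that $B(z,w)=M(z)A(z,w)$
on $\mathcal L_z$ for all $w\in\W$.
\end{itemize}
\end{theorem}
\begin{proof}
That (i) implies (ii) follows from Theorems~\ref{thm:brs}
and~\ref{thm:price}(a).

Assume (ii) and suppress $z$. Then $\av F_{\bw}=\bar F(\mu_{\bw})$ for every
periodic input. Slowing down a piecewise constant input leaves its distribution
$\mu$ unchanged, while by \eqref{eq:forget} its mean output tends to
$\int\bar F(w)\dee\mu$. Thus $\bar F(\mu)=\int\bar F(w)\dee\mu$ for finitely
supported $\mu$, and by continuity for all $\mu$. It follows that
$F(\by,\bw)-\bar F(\bw)$ integrates to zero over every periodic solution. Define
\[
\phi(y)=-\int_0^\infty[F(\by_0(s),w_0)-\bar F(w_0)]\dee s,
\]
where $\by_0$ starts at $y$ and has the constant input $w_0$. This function is
bounded by \eqref{eq:forget}.

Given an input on $[0,S]$, follow it by $w_0$ for a time $S'$, and repeat
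periodically. The periodic solution starts within $Ce^{-\kappa S'}$ of
$y^*(w_0)$. Along the solution that starts exactly at $y^*(w_0)$, the integral
of $F-\bar F$ over $[0,S+S']$ is therefore $O(e^{-\kappa S'})$. Letting
$S'\to\infty$ shows that the integral over $[0,S]$ equals $\phi(\by(S))$.
Subtracting two such identities along one trajectory gives (iii).

If (iii) holds, then by \eqref{eq:forget} the integral of $F-\bar F$ is bounded
uniformly over all inputs, horizons and initial states. We may thus replace $F$
by $\bar F(\omega(u,d))$ in \eqref{eq:H} and \eqref{eq:Hs}. Both then equal the
stated Hamiltonian, which gives (i).

In the affine case, the function $\phi$ constructed from (ii) is affine, say
$\phi(y)=My+\text{const}$. Differentiating (iii) at $S=0$ with a constant input
gives $F(y,w)-\bar F(w)=MG(y,w)$ for $y\in\mathcal R_z$. Subtracting this
identity at two points gives (iv). Conversely, assume (iv). Each $y^*(w)$ lies
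in the closure of $\mathcal R_z$, so $v=y-y^*(w)\in\mathcal L_z$ for
$y\in\mathcal R_z$. Then $F-\bar F=Bv=MAv=MG$, which is (iii) with $\phi(y)=My$.
\end{proof}

When $\mathcal L_z=\Ry$, condition (iv) is precisely the factorization in
\eqref{eq:HH}, with $b$ absorbed into $f$. We stress that (i) ranges over all
wirings. For one fixed system, the criterion is $\Hs=H$.

\begin{remark}
If $E\not\equiv0$, even exact readings do not remove the loss, provided the game
may contain a second module, itself of the form \eqref{eq:HH}. Take a game with
$\Hs(z_0,\lm)>H(z_0,\lm)$ and $\ell(z)=\lm^\top(z-z_0)$ near $z_0$. Add a fast
state with $\ep\dot{\mathbf p}=\bd'-\mathbf p$ and $\mathbf p(t)=0$, where
$\bd'$ is a new disturbance with $\|\bd'\|\le2C_0$. Add
$\Lambda(\bd'-\mathbf p)$ to $\dot\bz$, where $\Lambda\ge2$. Then
$\bx=\bz-\ep\Lambda\mathbf p$ satisfies $\dot\bx=f+F$.

The disturbance can impose $\bz(s)=\bx(\max\{s-\Lambda\ep,t\})$, since this
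requires only $\|\mathbf p\|\le C_0$ and $\|\ep\dot{\mathbf p}\|\le C_0$. It
then knows the control a time $\Lambda\ep$ ahead. Apply \eqref{eq:forget} and
Lemma~\ref{lem:finite} on blocks of that length for $\Vs_{\ep,0}$, and on
$[t,0]$ for $V_\ep$. Starting from $z_0$, we get
\[
\Vs_{\ep,0}-V_\ep\ge|t|(\Hs-H-C/\Lambda)-C(t^2+\Lambda\ep),
\]
with $C$ independent of $\Lambda$. For large $\Lambda$ and small $|t|$, this
stays bounded away from zero as $\ep\to0^+$.
\end{remark}

\subsection{Optimal error for the factorized class}

Suppose now that, everywhere,
\begin{equation}\label{eq:factor}
F(z,y,w)=\bar F(z,w)+M(z)G(z,y,w),
\end{equation}
with $M$ bounded and Lipschitz. This covers \eqref{eq:HH}, where $\bar F=-Mg$.
The reduced model is $\dot\bz=\Phi(\bz,\bu,\bd)$, where
$\Phi(z,u,d)=f(z,u,d)+\bar F(z,\omega(u,d))$. The next theorem is proved in the
Appendix.

\begin{theorem}\label{thm:rates}
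Suppose \eqref{eq:factor} holds, and let $0<\ep\le1$ and $0\le\delta\le1$. Then
$|V_\ep-\bar V|\le C\ep$, and:
\begin{itemize}
\item[(a)] $0\le\Vs_{\ep,\delta}-V_\ep\le C(\ep+\delta)^{1/2}$;
\item[(b)] $0\le\Vs_{\ep,\delta}-V_\ep\le C(\ep+\delta)^{2/3}$ if
$\Phi(z,u,d)=\Phi_1(z,u)+\Phi_2(z,d)$.
\end{itemize}
Both exponents are optimal, even for $\delta=0$. In each case there is a game of
the form \eqref{eq:HH} with $n_\textup z=n_\textup y=2$, satisfying the
assumptions of \cite{HH}, in which $(\Vs_{\ep,0}-V_\ep)(-1,0,0)$ is at least a
positive multiple of $\ep^{1/2}$, respectively $\ep^{2/3}$, for all small $\ep$.
\end{theorem}

The controller applies a regularized gradient feedback of $\bar V$ to the state
$\hat\bx$ of an observer. Let $\boldsymbol\zeta$ be the latest reading, and let
$\Pi_Q$ be the nearest-point projection onto a convex set $Q$. In case (a), the
observer is
\begin{equation}\label{eq:obsa}
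\dot{\hat\bx}=\Pi_Q\Big(\frac{\boldsymbol\zeta-\hat\bx}{R}\Big),\qquad
Q=\operatorname{conv}\Phi(\hat\bx,\bu,\D),
\end{equation}
with $R=\ep+\delta$. In case (b), it is
\begin{equation}\label{eq:obsb}
\dot{\hat\bx}=\Phi_1(\hat\bx,\bu)
+\Pi_Q\Big(\frac{\boldsymbol\zeta-\hat\bx}{R}\Big),
\end{equation}
with $Q=\operatorname{conv}\Phi_2(\hat\bx,\D)$ and $R=(\ep+\delta)^{2/3}$. The
feedback thus sees only trajectories that the convexified reduced model could
have produced. The observer has dimension $n_\textup z$ and uses only the
reduced model.

\section{EXAMPLES}

\subsection{Reading a concentration instead of a flux}\label{sec:conc}

Consider a protein that is made at unit rate and modified by an enzyme of
uncertain activity $w\in[\alpha,\beta]$, where $0<\alpha<\beta$:
\[
\ep\dot\by=1-\bw\by,\qquad\Y=[1/\beta,1/\alpha].
\]
If the slow dynamics depend on the flux $F=wy=1-G$, as in the genetic circuit of
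\cite{HH}, then $E=0$ and the protein need not be measured.

Suppose instead that they depend on the concentration, so that $F=y$. Dividing
the boundary-layer equation by $\by$ and averaging over a period gives
$\av{1/\by}=\bar w$, the mean input. The convex function $x\mapsto1/x$ lies
below its chord on $[\alpha,\beta]$. Together with Jensen's inequality, this
gives
\[
\frac1{\bar w}\le\av{\by}\le\frac{\alpha+\beta-\bar w}{\alpha\beta}.
\]
Slow switching between $\alpha$ and $\beta$ approaches the upper bound. Since
$\bar F(\mu_{\bw})=1/\bar w$, maximizing over $\bar w$ yields
\[
E(1)=(\alpha^{-1/2}-\beta^{-1/2})^2,\qquad E(-1)=0.
\]
The two bounds of Theorem~\ref{thm:price} coincide for $\lm=1$, so $E(1)$ is the
exact worst-case price over all games. For the kinase range $[0.5,2]$ used in
\cite{HH}, it equals $1/2$. This is half of the steady output at $w=1$, and it
persists however fast the reaction is.

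\subsection{Failure of the gradient feedback}\label{sec:fail}

Let the control act through one fast intermediate:
\[
\dot\bz=\by+\bd,\qquad\ep\dot\by=\bu-\by,\qquad|\bu|\le1,\quad|\bd|\le a,
\]
where $0<a\le1/4$ and $\ep\le1$. This system has the form \eqref{eq:HH}. For
$\ell(z)=\max\{1/2-|z|,-1\}$, we have
\[
\bar V(t,z)=\max\{1/2-|z|-(1-a)|t|,\,-1\},
\]
so $\bar V(-1,0)\le-1/4$. The gradient feedback is $u=\operatorname{sign}z$. At
$z=0$ we use one of the one-sided gradients, say $u=1$. On the reduced model,
this feedback is optimal for every sampling period $h$.

Apply it to the SP system from $(t,z,y)=(-1,0,0)$, with exact readings and
$h\le a\ep/2$. Let $\bz$ be piecewise linear, with $\bz(t_0)=0$ and
$\bz(t_k)=(-1)^kah/4$ for $k\ge1$. The control then alternates between $1$ and
$-1$, so $|\by|\le h/\ep\le a/2$. Since $|\dot\bz|\le a/2$, the disturbance
$\bd=\dot\bz-\by$ is admissible. It keeps $|\bz|\le ah/4$, and the target
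$\{|z|>1/2\}$ is missed, however small $\ep$ and $a$ are. The controller of
Theorem~\ref{thm:rates} reaches this target for all small $\ep$.

\subsection{A long reaction cascade}\label{sec:delay}

This example shows that the term $E(z,-\lm)$ in Theorem~\ref{thm:price}(b) is
needed. Let $u$ and $d$ range over the unit simplex $\Sigma\subset\R^N$, with
$w=(u,d)$, $f=0$ and $\lm=1$. For $n\ge\tau>0$, take the boundary-layer model
\begin{align*}
\dot{\mathbf q}_j&=(n/\tau)(\mathbf q_{j-1}-\mathbf q_j),
\quad 1\le j\le n,\quad\mathbf q_0=\bd,\\
\dot{\mathbf p}&=\bu-\mathbf q_n-\mathbf p,
\end{align*}
on $\Sigma^n\times(\Sigma-\Sigma)$, with $F=-\max_ip_i\in[-1,0]$. The symmetric
part of the system matrix is negative definite. The dynamics are linear and $F$
is concave, so $E(1)=0$ by Jensen's inequality. Also $E(-1)\le1$.

As $n\to\infty$, the impulse response from $\bd$ to $\mathbf p$ converges in
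$L^1$ to the one obtained by replacing $\mathbf q_n(s)$ with $\bd(s-\tau)$. We
may make this replacement at a cost $o(1)$ in both Hamiltonians. Against an
announced control, $\bd(s)=\bu(s+\tau)$ drives $\mathbf p$ to zero, so
$\Hs\ge-o(1)$.

An informed controller can divide time into windows of length $\tau$. In each, it
plays the vertex $i$ for which $\bd_i$ had the least integral over the previous
window. The integral of $\mathbf p_i$ over the window is then at least
$\tau(1-1/N)-2$. Hence $\Hs-H\ge1-1/N-2/\tau-o(1)$, which can be made
arbitrarily close to $1$.

\section{CONCLUSION}

For a contracting fast module, the worst-case cost of leaving its state
unmeasured is fixed, within a factor of two, by its response to periodic
forcing. Among affine modules, this cost vanishes exactly for those with the
structure assumed in \cite{HH} on the reachable subspace. When that structure
holds everywhere, an observer makes the reduced-model controller nearly optimal,
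with the best possible worst-case order of error.

Two questions remain open. We have not identified the limit for general modules
when the resolution is of order $\ep$ or finer. It would also be useful to know
which fast species should be measured when only a few can be.

\appendix

We use two standard facts. The first is the dynamic programming principle for
bounded Lipschitz data \cite{ES}: a full-information value equals the value of
the game stopped at an intermediate time, with the continuation value as
terminal payoff. To apply it, we extend $F$ and $G$ outside $\Y$ by composing
with $\Pi_\Y$.

The second concerns Hamiltonians with $\hat H(z,0)=0$ and
\begin{equation}\label{eq:lip}
|\hat H(z,\lm)-\hat H(z',\lm')|\le C(\|\lm-\lm'\|+\|\lm\|\|z-z'\|).
\end{equation}
For these, \eqref{eq:HJ} has a unique viscosity solution that is bounded and
Lipschitz on bounded time intervals, and bounded Lipschitz subsolutions lie
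below such supersolutions \cite{CL,Souganidis}. A supersolution $v$ satisfies
$\partial_t\varphi+\hat H(z,\nabla_z\varphi)\le0$ wherever $v-\varphi$ has a
local minimum, for smooth $\varphi$. A subsolution satisfies the reverse
inequality at local maxima.

\subsection{Intermediate Lemmas}

\begin{lemma}\label{lem:finite}
The limits \eqref{eq:H} and \eqref{eq:Hs} exist and are independent of $y$. They
are positively homogeneous in $\lm$, satisfy \eqref{eq:lip}, and obey
$H\le\Hs$. For all $S>0$ and $y\in\Y$,
\begin{align*}
\big|\sup_\gamma\inf_{\bu}J_S^{z,\lm,y}-SH(z,\lm)\big|&\le C\|\lm\|,\\
\big|\inf_{\bu}\sup_{\bd}J_S^{z,\lm,y}-S\Hs(z,\lm)\big|&\le C\|\lm\|.
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:forget}, changing $y$ changes $J_S$ by at most $C\|\lm\|$. Fix $y$,
and let $a(S)$ be either finite-horizon value. We claim that
\[
|a(S+S')-a(S)-a(S')|\le C\|\lm\|.
\]
For the first value, this follows from dynamic programming. For the second,
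resetting the state to $y$ at time $S$ changes the payoff by at most $C\|\lm\|$,
and splits the problem into two independent ones.

The function $a$ is continuous. Fekete's lemma, applied to the subadditive
function $a+C\|\lm\|$ and the superadditive function $a-C\|\lm\|$, gives the
limit and the error bound. Homogeneity and \eqref{eq:lip} pass from $J_S/S$ to
the limit, using \eqref{eq:forget}. Finally,
$J_S(\bu,\gamma[\bu])\le\sup_{\bd}J_S(\bu,\bd)$ gives $H\le\Hs$.
\end{proof}

\begin{lemma}\label{lem:verify}
Fix $z$, $\lm$ and $\chi\in C^1(\Ry)$. With $w=\omega(u,d)$, let
\[
h_\chi(y)=\min_u\max_d\big[\lm^\top(f+F)+\nabla\chi(y)^\top G\big].
\]
Then $\min_\Y h_\chi\le H(z,\lm)\le\max_\Y h_\chi$.
\end{lemma}
\begin{proof}
Along a solution of \eqref{eq:blm}, the bracket integrates to
$J_S+\chi(\by(S))-\chi(y)$. Divide $[0,S]$ into intervals so short that freezing
$y$ at the left endpoint changes the bracket by at most $\xi$.

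Against any $\gamma$, choose on each interval a constant control that attains
the minimum at the frozen state. Non-anticipativity makes this recursion well
defined, and the bracket stays below $\max_\Y h_\chi+\xi$. Conversely, answering
$\bu(s)$ with a Borel selection of maximizers at the frozen state is a
non-anticipative strategy, and it keeps the bracket above $\min_\Y h_\chi-\xi$.
Divide by $S$, and let $S\to\infty$ and $\xi\to0$.
\end{proof}

\begin{lemma}\label{lem:periodic}
Fix $z$ and $\lm$, and give the probability measures on $\W$ the weak topology.
The map $\mu\mapsto\bar F(\mu)$ is continuous, and inputs with finitely many
values suffice in the definition of $E$. The closure $\K$ of the set of pairs
$(\mu_{\bw},\lm^\top\av F_{\bw})$, with $\bw$ periodic, is compact and convex,
and
\begin{equation}\label{eq:K}
-E(-\lm)\le a-\lm^\top\bar F(\mu)\le E(\lm)\quad\text{for }(\mu,a)\in\K.
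\end{equation}
If an input $\bw$ on $[0,S]$ is extended periodically, then from any initial
state $\|\int_0^SF\dee s-S\av F_{\bw}\|\le C$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:contr} gives
\[
\kappa\|y^*(\mu')-y^*(\mu)\|\le\Big\|\int G(y^*(\mu),w)\dee(\mu'-\mu)\Big\|,
\]
so $y^*$ and $\bar F$ are continuous. Then \eqref{eq:K} follows from the
definition of $E$. Rounding an input to a fine finite net of $\W$ changes
$\mu_{\bw}$ and $\av F_{\bw}$ arbitrarily little, by uniform continuity and
contraction.

The last assertion follows from \eqref{eq:forget}. For convexity, run one
periodic input for a time $\theta S$ and another for a time $(1-\theta)S$, and
repeat. By \eqref{eq:forget}, the resulting pair tends to the corresponding
convex combination as $S\to\infty$. Compactness holds because $\W$ is compact
and $F$ is bounded.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

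\begin{proof}
Consider \eqref{eq:slow}-\eqref{eq:fast} on a block $[s,s+h]$, and fix
$y_0\in\Y$. After rescaling the inputs in time, \eqref{eq:forget} gives, for
every $\zeta\in\Rz$,
\begin{multline}\label{eq:block}
\big|\lm^\top(\bz(s+h)-\bz(s))-\ep J_{h/\ep}^{\zeta,\lm,y_0}(\bu,\bd)\big|\\
\le C\|\lm\|\big(\ep+h^2+h\|\zeta-\bz(s)\|\big).
\end{multline}

\emph{Regularization.} Let $\hat H$ be $H$ or $\Hs$, and let $v$ solve
\eqref{eq:HJ}, with Lipschitz constant $L$ on $[-T-1,0]\times\Rz$. For small
$h$, put $\beta=\sqrt h$ and
\[
v_-(s,z)=\min_{(r,x)}\Big[v(r,x)+\frac{|s-r|^2+\|z-x\|^2}{2\beta}\Big],
\]
where $(r,x)$ ranges over that set. Then $|v_--v|\le C\beta$, and minimizers lie
within $2L\beta$ of $(s,z)$. If $-T\le s<-2L\beta$, a minimizer is an interior
point. Choose one, and set $\lm_-(s,z)=(z-x)/\beta$. Then $\|\lm_-\|\le2L$, and
the supersolution property gives $(s-r)/\beta+\hat H(x,\lm_-)\le0$.

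Use the same point $(r,x)$ to bound $v_-(s+h,z')$. With \eqref{eq:lip}, for
$\|z'-z\|\le(C_0+2)h$ we obtain
\begin{multline}\label{eq:minus}
v_-(s+h,z')-v_-(s,z)\\
\le\lm_-^\top(z'-z)-h\hat H(z,\lm_-)+Ch^{3/2}.
\end{multline}
Likewise, the sup-convolution $v_+$ and the subsolution property give a vector
$\lm_+(s,z)$, of norm at most $2L$, with
\begin{multline}\label{eq:plus}
v_+(s+h,z')-v_+(s,z)\\
\ge\lm_+^\top(z'-z)-h\hat H(z,\lm_+)-Ch^{3/2}.
\end{multline}

We use blocks with endpoints $s_k=t+kh$, and stop at the first
$s_n\ge-(2L+1)\beta$. Whatever is played afterwards, $\ell(\bz(0))$ is within
$C\beta$ of $v_\pm(s_n,\bz(s_n))$. Since $\ell$ is bounded, it suffices to treat
small $\ep$ and $\delta$.

\emph{Full information.} Take $\hat H=H$. By \eqref{eq:block} and
Lemma~\ref{lem:finite}, the one-block game with payoff
$\lm_\pm^\top(\bz(s_{k+1})-z)$, started at $(z,y)$, has value
$hH(z,\lm_\pm)+O(\ep+h^2)$. Dynamic programming and backward induction with
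\eqref{eq:minus} and \eqref{eq:plus} give $|V_\ep-\bar V|\le C(\sqrt h+\ep/h)$.
Let $\ep\to0$ and then $h\to0$.

\emph{A slow-state controller.} Take $\hat H=\Hs$ and $h=\delta^{2/3}$, and
sample at the times $s_k$. Given $\zeta_k$, set $\lm=\lm_-(s_k,\zeta_k)$. Apply
the rescaled control that minimizes $\sup_{\bd}J_{h/\ep}^{\zeta_k,\lm,y_0}$ to
within $1$. By \eqref{eq:block} and Lemma~\ref{lem:finite}, for every
disturbance and all readings,
\[
\lm^\top(\zeta_{k+1}-\zeta_k)\le h\Hs(\zeta_k,\lm)+C(\delta+h^2).
\]
Summing \eqref{eq:minus} along the readings gives
\[
\ell(\bz(0))\le\bVs(t,z)+C(\sqrt h+\delta/h)\le\bVs(t,z)+C\delta^{1/3}.
\]

\emph{A disturbance against any controller.} Take $\hat H=\Hs$ and
$h=\delta/C_0$. At every sampling time in $[s_k,s_{k+1})$, report the reading
$\bz(s_k)$. These readings have resolution $\delta$. They also determine the
control on the whole block before the disturbance on that block is chosen.

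Set $\lm=\lm_+(s_k,\bz(s_k))$. By Lemma~\ref{lem:finite} and \eqref{eq:block},
some disturbance on the block achieves
\[
\lm^\top(\bz(s_{k+1})-\bz(s_k))\ge h\Hs(\bz(s_k),\lm)-C(\ep+h^2).
\]
Summing \eqref{eq:plus} gives
$\ell(\bz(0))\ge\bVs(t,z)-C(\sqrt\delta+\ep/\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

\begin{proof}
Let $\bx=\bz-\ep M(\bz)\by$. Since $M(\bz)$ is Lipschitz in time,
\eqref{eq:factor} gives
\begin{equation}\label{eq:x}
\|\bx-\bz\|\le C\ep,\qquad\|\dot\bx-\Phi(\bx,\bu,\bd)\|\le C\ep.
\end{equation}
By Gr\"onwall's inequality, $\bz$ stays within $C\ep$ of the reduced trajectory
with the same inputs. Thus $V_\ep$ is within $C\ep$ of the value of the reduced
game, which must therefore be $\bar V$. Also $H=\min_u\max_d\lm^\top\Phi$, by
Theorem~\ref{thm:rigid}.

\emph{The controller.} Let $\rho=\ep+\delta$, which we may assume is small.
Sample with period $h=\ep^2$, so that $\|\boldsymbol\zeta-\bx\|\le C\rho$. Start
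the observer at $\hat\bx(t)=\zeta_0$. On each block its right side is bounded
and continuous, so it has a solution, and we fix one.

On the $k$th block, apply a constant control that minimizes
$\max_d\lm^\top\Phi(\hat\bx(s_k),u,d)$, where $\lm=\lm_-(s_k,\hat\bx(s_k))$ is
computed from $\bar V$. After $s_n$, apply any constant control. Because
$\dot{\hat\bx}\in\operatorname{conv}\Phi(\hat\bx,\bu,\D)$,
\[
\lm^\top(\hat\bx(s_{k+1})-\hat\bx(s_k))\le hH(\hat\bx(s_k),\lm)+Ch^2.
\]
Summing \eqref{eq:minus} gives $\ell(\hat\bx(0))\le\bar V(t,z)+C\rho$.

It remains to bound $e=\bx-\hat\bx$. Write
$\hat p=(\boldsymbol\zeta-\hat\bx)/R$ and $\hat v=\Pi_Q\hat p$. For either
observer, \eqref{eq:x} gives, at almost every time,
\[
\dot e=q-\hat v+O(\|e\|+\ep)\quad\text{for some }q\in Q.
\]

\emph{Upper bound in (a).} The projection satisfies
$(\hat p-\hat v)^\top(q-\hat v)\le0$, so $R\hat p^\top(q-\hat v)\le CR$. Since
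$R=\rho$ and $\|e-R\hat p\|\le C\rho$, we get
$e^\top\dot e\le C(\rho+\|e\|^2)$. Hence $\|e\|\le C\rho^{1/2}$.

\emph{Upper bound in (b).} Let $p=e/R$, $v=\Pi_Qp$, $\nu=p-v$ and
$\hat\nu=\hat p-\hat v$. The projection inequalities $\nu^\top(q-v)\le0$ and
$\hat\nu^\top(v-\hat v)\le0$ give
\begin{align*}
\nu^\top(q-\hat v)&\le(\nu-\hat\nu)^\top(v-\hat v)\\
&\le\tfrac14\|p-\hat p\|^2\le C\rho^2/R^2=CR.
\end{align*}
Consider $\vartheta=\operatorname{dist}(e,RQ)=R\|\nu\|$, and note that
$\|e\|\le\vartheta+CR$. Here $Q$ does not depend on the control, so $RQ$ moves
with speed at most $CR$ in the Hausdorff distance. At almost every time with
$\vartheta\ge R$, we therefore have
\[
\dot\vartheta\le\frac{\nu^\top\dot e}{\|\nu\|}+CR\le C(\vartheta+R).
\]
Initially $\vartheta\le CR$. Gr\"onwall's inequality gives
$\|e\|\le CR=C\rho^{2/3}$.

\emph{Lower bounds.} Let $z,y\in\R^2$, let $\Y$ be the disc of radius $3$, let
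$\ell(z)=\min\{\|z\|,1\}$, and consider
\[
\dot\bz=f(\bu,\bd_1)+\bd_2-\by,\quad\ep\dot\by=\bd_2-\by,\quad\|\bd_2\|\le3.
\]
For (a), take $f=d_1u$, with $u$ on the unit circle and $d_1\in[-1,1]$. For (b),
take $f=u+d_1$, with $u$ and $d_1$ in the unit disc. Both systems have the form
\eqref{eq:HH}, with $M=I$, $A=-I$ and $\Phi=f$. In both, the min-max and the
max-min of $\lm^\top f$ are zero. So the assumptions of \cite{HH} hold,
$\bar V=\ell$, and $V_\ep(-1,0,0)\le C\ep$.

The variable $\bx=\bz-\ep\by$ satisfies $\dot\bx=f$. Through
$\bd_2=\by+\ep\dot\by$, the disturbance can realize any path with $\|\by\|\le1$
and $\|\ep\dot\by\|\le2$.

Consider a block of length $h\ge\ep$, with local time $\sigma\in[0,h]$, that
starts at $(x_0,y_0)$ with $\|y_0\|\le1$. We will construct two plays
\[
\bx^\pm=\mathbf c\pm\Delta,\qquad\ep\by^\pm=(1-\sigma/h)\ep y_0\mp\Delta,
\]
where $\mathbf c(0)=x_0$, the path $\mathbf c$ depends causally on the control
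alone, $\Delta(0)=0$, and $\|\dot\Delta\|\le\ep/h$. Both paths $\by^\pm$ can be
realized, and both plays show the same slow state
$\bz=\mathbf c+(1-\sigma/h)\ep y_0$. For a given controller, the control on the
block is thus determined before $\Delta$ and the sign are chosen. One of the two
signs gives
\[
\|\bx(h)\|^2\ge\|\mathbf c(h)\|^2+\|\Delta(h)\|^2.
\]

For (a), let $h=\ep$ and $\mathbf c=x_0$. Some coordinate $i$ has
$\int_0^h|\bu_i|\dee\sigma\ge\ep/2$. Take
$\dot\Delta=\operatorname{sign}(\bu_i)\bu$, so that $\|\Delta(h)\|\ge\ep/2$.
After $\lfloor1/\ep\rfloor$ blocks, $\|\bx\|^2\ge\ep/8$. Playing $\bd=0$ for the
remaining time gives $\|\bz(0)\|\ge\sqrt{\ep/8}-\ep$.

For (b), let $h=\ep^{2/3}$ and $r=\|x_0\|$. Choose an orthonormal basis
$e_1,e_2$ with $x_0=re_1$, and take
\[
\dot{\mathbf c}=\bu+\sqrt{1-\ep^2/h^2}\,e_1,\qquad\dot\Delta=(\ep/h)e_2.
\]
Then $e_1^\top\mathbf c(h)\ge r-\ep^2/h$, so
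$\|\bx(h)\|^2\ge r^2-2r\ep^2/h+\ep^2$. While $r\le h/4$, each block increases
$\|\bx\|^2$ by at least $\ep^2/2=h^3/2$. There are at least $1/(2h)$ blocks, so
$\|\bx\|>h/4$ at the end of one of them. From then on, let $\bd_1$ be the unit
vector in the direction of that point, and let $\bd_2=0$. The component of $\bx$
in this direction cannot decrease, so $\|\bz(0)\|\ge\ep^{2/3}/4-\ep$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{survey} S. Bansal, M. Chen, S. Herbert, and C. J. Tomlin,
``Hamilton-Jacobi reachability: A brief overview and recent advances,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2017.

\bibitem{HH} D. Hirsch and S. Herbert, ``Approximate Hamilton-Jacobi
reachability analysis for a class of two-timescale systems, with application to
biological models,'' arXiv:2503.11021, 2025.

\bibitem{GC} B. F. Gardner and J. B. Cruz, ``Well-posedness of singularly
perturbed Nash games,'' \emph{J. Franklin Inst.}, vol. 306, 1978.

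\bibitem{KK} H. K. Khalil and P. V. Kokotovi\'c, ``Feedback and well-posedness
of singularly perturbed Nash games,'' \emph{IEEE Trans. Autom. Control},
vol. 24, 1979.

\bibitem{Khalil} H. K. Khalil, ``On the robustness of output feedback control
methods to modeling errors,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.

\bibitem{PB} Z. Pan and T. Ba\c{s}ar, ``$H^\infty$-optimal control for
singularly perturbed systems. II. Imperfect state measurements,'' \emph{IEEE
Trans. Autom. Control}, vol. 39, 1994.

\bibitem{Gaitsgory} V. Gaitsgory, ``Limit Hamilton-Jacobi-Isaacs equations for
singularly perturbed zero-sum differential games,'' \emph{J. Math. Anal.
Appl.}, vol. 202, 1996.

\bibitem{AB} O. Alvarez and M. Bardi, ``Ergodicity, stabilization, and singular
perturbations for Bellman-Isaacs equations,'' \emph{Mem. Amer. Math. Soc.},
vol. 204, 2010.

\bibitem{DCN} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Singular
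perturbations for control systems safety,'' arXiv:2611.01266, 2026.

\bibitem{AMS} M. Ali Al-Radhawi, M. Margaliot, and E. D. Sontag, ``Maximizing
average throughput in oscillatory biochemical synthesis systems: An optimal
control approach,'' \emph{R. Soc. Open Sci.}, vol. 8, 2021.

\bibitem{KKGM} R. Katz, T. Kriecherbauer, L. Gr\"une, and M. Margaliot, ``On the
gain of entrainment in a class of weakly contractive bilinear control systems,''
\emph{SIAM J. Control Optim.}, vol. 62, 2024.

\bibitem{CDI} I. Capuzzo-Dolcetta and H. Ishii, ``On the rate of convergence in
homogenization of Hamilton-Jacobi equations,'' \emph{Indiana Univ. Math. J.},
vol. 50, 2001.

\bibitem{Livsic} A. N. Liv\v{s}ic, ``Cohomology of dynamical systems,''
\emph{Math. USSR Izv.}, vol. 6, 1972.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control
Problems}. Springer, 1988.

\bibitem{Dudley} R. M. Dudley, ``Metric entropy of some classes of sets with
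differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.

\bibitem{Spencer} J. Spencer, ``Balancing games,'' \emph{J. Combin. Theory
Ser. B}, vol. 23, 1977.

\bibitem{KohnSerfaty} R. V. Kohn and S. Serfaty, ``A deterministic-control-based
approach to motion by curvature,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.

\bibitem{SMTT} R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel,
``Robust hybrid controllers for continuous-time systems with applications to
obstacle avoidance and regulation to disconnected set of points,'' in
\emph{Proc. American Control Conf.}, 2006.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J.
Math.}, vol. 8, 1958.

\bibitem{ES} L. C. Evans and P. E. Souganidis, ``Differential games and
representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,''
\emph{Indiana Univ. Math. J.}, vol. 33, 1984.

\bibitem{CL} M. G. Crandall and P.-L. Lions, ``Viscosity solutions of
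Hamilton-Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 277, 1983.

\bibitem{Souganidis} P. E. Souganidis, ``Existence of viscosity solutions of
Hamilton-Jacobi equations,'' \emph{J. Differential Equations}, vol. 56, 1985.

\end{thebibliography}

\end{document}
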